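# THE MOUDAFI–MAINGÉ ESTIMATE HOLDS ONLY IN SPACES ISOMORPHIC TO A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Let $P$ and $Q$ be nonexpansive mappings with fixed points, and let $x_t$ be a fixed point of $tQ+(1-t)P$. Moudafi and Maingé proved that, in a Hilbert space, $\|Qx_t-Px_t\|$ is at most twice the distance between $\operatorname{Fix}P$ and $\operatorname{Fix}Q$, so that $\|x_t-Px_t\|\to0$ as $t\to0$. We determine the real Banach spaces of dimension at least three in which this estimate holds with some constant $\gamma$. They are the spaces in which the two diagonals of a parallelogram inscribed in the unit sphere have uniformly comparable lengths. Among them, only Hilbert spaces allow $\gamma=2$, and every infinite-dimensional one is within Banach–Mazur distance $\gamma$ of a Hilbert space. In $\ell_r$, $r\neq2$, the residual $\|x_t-Px_t\|$ can tend to infinity arbitrarily fast, even when all the fixed points involved are unique.

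## 1. Introduction

Results on nonexpansive mappings are often found in Hilbert space and later carried over to uniformly convex or uniformly smooth Banach spaces. This note concerns an estimate for which such an extension is impossible. Let $C$ be a closed convex subset of a real Banach space $X$, let $P,Q:C\to C$ be nonexpansive mappings with nonempty fixed-point sets, and put

$$P_t=tQ+(1-t)P. \tag{1.1}$$

Moudafi and Maingé [11] introduced the approximating curves $x_t\in\operatorname{Fix}P_t$, $0<t<1$, in order to solve hierarchical fixed-point problems. They proved [11, Proposition 2.7] that, if $X$ is a Hilbert space, then

$$\|Qx_t-Px_t\|\le\gamma\,\|p-q\|\qquad\forall p\in\operatorname{Fix}P,\ q\in\operatorname{Fix}Q, \tag{1.2}$$

with $\gamma=2$. The right-hand side involves neither $t$ nor the size of $x_t$. Since $x_t-Px_t=t(Qx_t-Px_t)$, every such curve, bounded or not, is an approximate fixed-point net for $P$:

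$$\lim_{t\to0}\|x_t-Px_t\|=0. \tag{1.3}$$

When $Q$ is a contraction, the convergence theory of these curves extends to uniformly smooth spaces [14]. For nonexpansive $Q$, later work such as [1, 15] has studied the associated viscosity net. To our knowledge, it has not been asked in which spaces (1.2) and (1.3) are true. We answer this for (1.2) in all spaces of dimension at least three (Theorem 2.6). We answer it for (1.3), with each $\operatorname{Fix}P_t$ assumed nonempty and bounded, in finite-dimensional spaces (Proposition 2.10) and in the spaces $\ell_r(X)$ (Theorem 2.12).

The answer is linked with metric projections. In dimension at least three, their nonexpansiveness characterizes Hilbert spaces [12], and their Lipschitz continuity was studied by Holmes and Kripke [2]. That uniformly Lipschitz projections onto subspaces force an isomorphism with a Hilbert space follows from the theorems of Lindenstrauss [9] and Lindenstrauss–Tzafriri [10]. Along that route, [5] gives a distortion quadratic in the Lipschitz constant $L$. We obtain $2L$ by a direct argument, and the linear order is optimal. Our use of round sections is modelled on the work of Kovalev and Maldonado [7] on convex functions with quasiconformal gradient. The passage from an angle condition to roundness has a counterpart in Kovalev's theorem on $\delta$-monotone mappings [6].

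We recall some standard notions. A functional $f$ *norms* $x\ne0$ if $\|f\|=1$ and $f(x)=\|x\|$. We write

$$x\perp z\quad\text{if}\quad\|x+\lambda z\|\ge\|x\|\quad\forall\lambda\in\mathbb R. \tag{1.4}$$

For $x\neq0$, this means that some functional norming $x$ vanishes at $z$, see [3]. If $X$ is strictly convex and $\|e\|=1$, the function $\lambda\mapsto\|x-\lambda e\|$ decreases strictly up to its minimizer $\tau(x)$ and then increases strictly. The function $\tau$ is continuous, and $x\mapsto\tau(x)e$ is the metric projection onto $\mathbb Re$.

The space is *smooth* if norming functionals are unique. In finite dimension they then depend continuously on the vector. If $X$ is not smooth, there are a unit vector $u$, a vector $e$, and functionals $\xi,\eta$ norming $u$ such that

$$\xi(e)=0,\qquad\eta(e)=-1,\qquad\|u+\sigma e\|=1+o(\sigma)\quad\text{as }\sigma\downarrow0. \tag{1.5}$$

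Indeed, the right and left derivatives $\alpha,\beta$ of $\sigma\mapsto\|u+\sigma y\|$ at $0$ are the largest and smallest values at $y$ of the functionals norming $u$. One chooses $u,y$ with $\alpha>\beta$ and puts $e=(y-\alpha u)/(\alpha-\beta)$.

Finally, $d(X)$ is the infimum of the numbers $D$ for which some inner product norm satisfies $\|\cdot\|\le|\cdot|\le D\|\cdot\|$. By John's theorem [4], $D=\sqrt2$ is possible in every normed plane.

## 2. Approximating curves in Banach spaces

**2.1. The estimate of Moudafi and Maingé.** In this subsection $\dim X\ge3$. For $t\in(0,1)$, let $\gamma_t(X)$ be the least constant for which (1.2) holds for all $C,P,Q$ and all $x_t\in\operatorname{Fix}P_t$. Put $\gamma(X)=\sup_t\gamma_t(X)$. Here and below, a constant is $\infty$ if no finite value works, and we omit $X$ when it is clear.

We compare these numbers with three geometric constants. The first, $L$, is the least common Lipschitz constant of the metric projections onto lines, with $L=\infty$ if $X$ is not strictly convex. The second, $K$, is the least constant such that, whenever $f$ norms a unit vector $u$ and $w,z\in\ker f$,

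$$\|u+w\|\le\|u+z\|\ \Longrightarrow\ \|w\|\le K\|z\|. \tag{2.1}$$

It measures the roundness of the hyperplane sections of balls. The third, $\kappa$, is the least constant such that

$$\|m\pm w\|=\|m\pm z\|=1\ \Longrightarrow\ \|w\|\le\kappa\|z\|. \tag{2.2}$$

It bounds the ratio of the diagonals of a parallelogram, possibly degenerate, inscribed in the unit sphere. All three constants are at least $1$. Taking $z=0$ shows that $X$ is strictly convex if $K$ or $\kappa$ is finite.

Three lemmas will be needed. The first one removes the mappings from the problem.

**Lemma 2.1.** *The number $\gamma_t$ is the least constant such that $\|v\|\le\gamma_t\|a-b\|$ whenever*

$$\|a-tv\|\le\|a\|,\qquad\|b+(1-t)v\|\le\|b\|. \tag{2.3}$$

*In particular $\gamma_t=\gamma_{1-t}$, and $X$ is strictly convex if $\gamma_t<\infty$.*

*Proof.* Given $P,Q,x_t,p,q$, put $a=x_t-p$, $b=x_t-q$ and $v=Qx_t-Px_t$. Then $Px_t=x_t-tv$ and $Qx_t=x_t+(1-t)v$, so nonexpansiveness gives (2.3).

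Conversely, assume (2.3) with $v\neq0$. Then $a,b\ne0$. Let $f$ norm $a$, let $g$ norm $b$, and define

$$Py=-a+\frac{f(y+a)}{\|a\|}(a-tv),\qquad Qy=-b+\frac{g(y+b)}{\|b\|}\bigl(b+(1-t)v\bigr). \tag{2.4}$$

These mappings are nonexpansive on $X$ and fix $-a$ and $-b$, respectively. Moreover $P_t0=0$ and $Q0-P0=v$, which proves the first assertion.

The symmetry follows by replacing $(a,b,v,t)$ with $(b,a,-v,1-t)$. If the unit sphere contains a segment, then (2.3) holds with $a=b$ its midpoint and a small $v\ne0$ parallel to it, so $\gamma_t=\infty$. □

Allowing only compact sets $C$ would not change $\gamma_t$. If $X$ is strictly convex, replacing $v$ by $\theta v$ with $0<\theta<1$ turns (2.4) into contractions, which preserve a large ball of $\operatorname{span}\{a,b,v\}$. Otherwise we may take $a=b$, and the balls of this span centered at $-a$ are preserved.

**Lemma 2.2.** *One has $\kappa\le\gamma_{1/2}\le6\kappa+2$.*

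*Proof.* If $\|m\pm w\|=\|m\pm z\|=1$, then (2.3) holds with $t=1/2$, $a=m+z$, $b=m-z$ and $v=2(z\pm w)$. Hence $\|z\pm w\|\le\gamma_{1/2}\|z\|$ for both signs, which gives the first inequality.

Now let $\kappa<\infty$. We claim that

$$\|m\pm w\|\le1=\|m\pm z\|\ \Longrightarrow\ \|w\|\le3\kappa\|z\|. \tag{2.5}$$

This is clear if $m=0$, and follows from strict convexity if $\|m\|=1$. Otherwise, rotating a chord through $m$ in a two-dimensional subspace containing $m$ and $w$, we find $w'$ in that subspace with $\|m\pm w'\|=1$. It suffices to show that $\|w\|\le3\|w'\|$, and since $\|w\|\le1$ we may assume $\|w'\|\le1/2$.

The vector $w'$ is not a multiple of $m$. After changing the signs of $w$ and $w'$ if necessary, $w=\alpha m+\beta w'$ with $\alpha,\beta\ge0$. Let $f$ norm $m+w'$. Then $f(m)\ge1/2$ and $f(w')>0$, and $f(m+w)\le1$ reads $\alpha f(m)\le(1-\beta)f(w')$. Thus $\beta\le1$ and $\alpha\le2\|w'\|$, which proves (2.5).

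Assume (2.3) with $t=1/2$ and $v\ne0$. By symmetry and scaling, let $0<\|b\|\le\|a\|=1$, and put $b'=b/\|b\|$. Then $\|a-b'\|\le2\|a-b\|$, and $\|b'+v/2\|\le1$ by convexity. Applying (2.5) to $m=(a+b')/2$, $z=(a-b')/2$ and $w=v/2-z$ gives $\|v\|\le(6\kappa+2)\|a-b\|$. □

**Lemma 2.3.** *For every $t\in(0,1)$, one has $2L\le\gamma_t$.*

*Proof.* Let $\gamma_t<\infty$ and fix a unit vector $e$. For $\ell>0$, the function

$$\mu\longmapsto\|x-(\mu+\ell/2)e\|-\|x-(\mu-\ell/2)e\|$$

has a unique zero $\mu_\ell(x)$ and is positive to the right of it. Moreover $|\mu_\ell(x)-\tau(x)|\le\ell/2$.

Let $\varepsilon>0$, and let $\ell,\ell'$ be the numbers $t\varepsilon,(1-t)\varepsilon$ in either order. Then

$$\mu_\ell(x)-\mu_{\ell'}(y)\ge\varepsilon/2\ \Longrightarrow\ \varepsilon\le\gamma_t\|x-y\|. \tag{2.6}$$

Indeed, put $\lambda=\mu_\ell(x)-\ell/2$, $a=x-\lambda e$ and $b=y-\lambda e$. We have $\|a-\ell e\|=\|a\|$, and $\|b+\ell'e\|\le\|b\|$ because $\lambda-\ell'/2\ge\mu_{\ell'}(y)$. So Lemma 2.1 applies with $v=\varepsilon e$.

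Given any $x,y$, divide $[x,y]$ into $n=1+\lfloor\gamma_t\|x-y\|/\varepsilon\rfloor$ equal parts. Each is shorter than $\varepsilon/\gamma_t$. Apply the contrapositive of (2.6) to consecutive division points, using $\ell$ and $\ell'$ alternately, and add. This gives $\tau(x)-\tau(y)\le n\varepsilon/2+\varepsilon$. Letting $\varepsilon\to0$, we obtain $\tau(x)-\tau(y)\le(\gamma_t/2)\|x-y\|$. □

We will use the finiteness of $L$ through the following angle condition:

$$x\perp z,\quad y\perp z\ \Longrightarrow\ \|z\|\le L\|z+\alpha x+\beta y\|\qquad\forall\alpha,\beta\in\mathbb R. \tag{2.7}$$

It holds because the metric projection onto $\mathbb Rz$ sends $z+\alpha x$ to $z$ and $-\beta y$ to $0$.

**Proposition 2.4.** *One has*

$$K\le\sqrt2\exp(\sqrt2\,\pi L),\qquad K-1\le\gamma\le4(K+1). \tag{2.8}$$

*Moreover, $X$ is smooth if $K<\infty$.*

*Proof.* Let $L<\infty$, and let $u,f,w,z$ satisfy the hypothesis of (2.1). If $z=0$, then $w=0$ by strict convexity, so let $z\ne0$. Since $\dim X\ge3$, there is a two-dimensional subspace $Y\subset\ker f$ containing $w$ and $z$. Give it a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt2\|\cdot\|$.

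The compact convex set $\{y\in Y;\ \|u+y\|\le\|u+z\|\}$ contains $w$, has $0$ in its interior, and has $z$ on its boundary. Write this boundary as $y(\theta)=\rho(\theta)(\cos\theta,\sin\theta)$, with $\rho$ positive and Lipschitz.

Let $\rho$ be differentiable at $\theta$, and let $g$ norm $u+y(\theta)$. The function $g(u+y(\cdot))$ is maximal at $\theta$, so $g(y'(\theta))=0$. Hence $u+y\perp y'$ at this point. Also $u\perp y'$, and (2.7) gives

$$|\rho'|\le|y'|\le\sqrt2\,L\,\Bigl\|y'-\frac{\rho'}{\rho}\,y\Bigr\|\le\sqrt2\,L\rho. \tag{2.9}$$

Integration over an arc of length at most $\pi$ yields the first inequality in (2.8).

For the same $u,w,z$, condition (2.3) holds with $v=(w-z)/(1-t)$, $a=u+tv$ and $b=u+z$. Thus $\|v\|\le\gamma\|z-tv\|$. Letting $t\to0$ gives $\|w-z\|\le\gamma\|z\|$, so $K\le\gamma+1$.

Next let $K<\infty$, and assume (2.3) with $v\ne0$ and, by symmetry, $t\le1/2$. For $e=v/\|v\|$ we have $\tau(a)>0>\tau(b)$, so some $c\in[a,b]$ satisfies $c\perp v$. Choose a unit vector $u\perp v$ with $c\in\mathbb Ru$, and a functional $f$ norming $u$ with $f(v)=0$. Write $b=\lambda u+z$ with $f(z)=0$. Then $z=(b-c)-f(b-c)u$, so $\|z\|\le2\|a-b\|$. The second inequality in (2.3) reads

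$$\|\lambda u+z+(1-t)v\|\le\|\lambda u+z\|.$$

It implies $\|z+(1-t)v\|\le K\|z\|$, by (2.1) if $\lambda\ne0$ and trivially otherwise. Hence $\|v\|\le4(K+1)\|a-b\|$.

Finally, if $X$ is not smooth, (1.5) gives $\|u+M\sigma e\|\le1+\sigma\le\|u-\sigma e\|$ for each $M>0$ and all small $\sigma>0$. Therefore $K=\infty$. □

The angle condition also produces inner products.

**Proposition 2.5.** *Let $L<\infty$, and let $Y$ be a nonzero finite-dimensional proper subspace of $X$. Then*

$$d(Y)\le2L,\qquad d(Y)\le\Bigl(\frac{L}{\cos(\pi/(2n))}\Bigr)^n\quad\text{for every integer }n\ge2. \tag{2.10}$$

*Proof.* The space $X$ is strictly convex, and it is smooth by Proposition 2.4. Choose a unit vector $u$ at distance $1$ from $Y$. Its norming functional vanishes on $Y$. The function $g(y)=\|u+y\|$ is strictly convex and of class $C^1$ on $Y$, with $g'(0)=0$. Fix $N>L$.

Let $y_1\ne y_2$ in $Y$ be close to $0$, and let $f_i$ norm $x_i=u+y_i$. Put $f=f_1-f_2$ and $h=y_1-y_2$. By strict convexity $f(x_1)>0>f(x_2)$. Hence $f(h)>0$, and $f(m)=0$ for some $m\in[x_1,x_2]$. For $z\in Y$ define

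$$k=z-\frac{f(z)}{f(h)}\,h\in Y,\qquad k'=k-\frac{f_1(k)}{f_1(m)}\,m.$$

Both $f_1$ and $f_2$ vanish at $k'$, and $z-k'\in\operatorname{span}\{x_1,x_2\}$. So (2.7) gives $\|k'\|\le L\|z\|$.

As $y_1,y_2\to0$, we have $f_1|_Y\to0$, $m\to u$ and $f_1(m)\to1$. Therefore $\|k-k'\|\le o(1)\|k\|$, uniformly in $z$. Thus $\|k\|\le N\|z\|$ for $y_1,y_2$ in a neighborhood of $0$, that is,

$$\|f(h)z-f(z)h\|\le Nf(h)\|z\|\quad\forall z\in Y,\qquad f|_Y=g'(y_2+h)-g'(y_2). \tag{2.11}$$

For fixed $h$, the functionals satisfying this inequality form a closed convex cone. Hence (2.11) remains true, on a smaller neighborhood, when $g$ is replaced by its convolution with a smooth probability density of small support. This convolution is smooth and strictly convex, so its Hessian $B$ is nonzero and positive semidefinite at some point of that neighborhood. At this point, replace $h$ by $\varepsilon h$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. We get

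$$\|B(h,h)z-B(h,z)h\|\le NB(h,h)\|z\|\qquad\forall h,z\in Y. \tag{2.12}$$

The form $B$ is positive definite. Indeed, if $B(k,k)=0$ and $B(z,z)=1$, then (2.12) with $h=k+\varepsilon z$ gives $\|k\|\le N\varepsilon\|z\|$ for every $\varepsilon>0$. Taking $z=k+h$ in (2.12), we now obtain

$$B(h,k)=0\ \Longrightarrow\ \|k\|\le N\|k+h\|. \tag{2.13}$$

Let $B(y,y)=B(z,z)=1$. Then $y+z$ and $y-z$ are $B$-orthogonal, so (2.13) gives $\|y\pm z\|\le2N\|z\|$. Hence $\|y\|\le2N\|z\|$, and $d(Y)\le2N$.

If $y$ and $z$ make a $B$-angle $\theta<\pi/2$, then (2.13) also gives $\|y\|\cos\theta\le N\|z\|$. Up to sign, any two $B$-unit vectors are joined by $n$ steps of angle at most $\pi/(2n)$. This gives the second bound with $N$ in place of $L$. It remains to let $N\downarrow L$. □

These results combine into our first theorem.

**Theorem 2.6.** *Let $X$ be a real Banach space with $\dim X\ge3$. The following are equivalent:*

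1. *estimate (1.2) holds with one constant for all $t$, that is, $\gamma(X)<\infty$;*
2. *$\gamma_t(X)<\infty$ for some $t\in(0,1)$;*
3. *the metric projections onto lines are single-valued and uniformly Lipschitz, that is, $L<\infty$;*
4. *the sections of balls are uniformly round, that is, $K<\infty$;*
5. *the diagonals of parallelograms inscribed in the unit sphere are uniformly comparable, that is, $\kappa<\infty$.*

*For each $t\in(0,1)$, one has $\gamma_t(X)\ge2$, with equality if and only if $X$ is a Hilbert space. Furthermore, if $X$ is infinite-dimensional, then*

$$d(X)\le2L\le\gamma_t(X). \tag{2.14}$$

*Proof.* Clearly (1) implies (2). Lemma 2.3 and Proposition 2.4 give $(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(1)$, and Lemma 2.2 gives $(1)\Rightarrow(5)\Rightarrow(2)$.

We have $\gamma_t\ge2L\ge2$, and $\gamma_t\le2$ in a Hilbert space by [11, Proposition 2.7]. If $\gamma_t=2$, then $L=1$. Letting $n\to\infty$ in (2.10) shows that every two-dimensional subspace is Euclidean, so the parallelogram law holds in $X$.

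Finally, let $X$ be infinite-dimensional and $D>2L$. By Proposition 2.5, each finite-dimensional subspace $Y$ has an inner product norm with $\|\cdot\|\le|\cdot|_Y\le D\|\cdot\|$. Take the pointwise limit of these norms along an ultrafilter refining the order filter of the finite-dimensional subspaces. It is an inner product norm on $X$ with the same bounds. □

Some particular spaces show the scope of the theorem.

*Example 2.7* (the spaces $\ell_r^3$). Let $m=(\lambda,\lambda,0)$, with $\lambda>0$ and $\|m\|_r=1-h$. Choose $\alpha,\beta>0$ so that $m\pm(\alpha,-\alpha,0)$ and $m\pm(0,0,\beta)$ are unit vectors. For $1<r<\infty$, the numbers $\alpha$ and $\beta$ are of the orders $h^{1/2}$ and $h^{1/r}$ as $h\downarrow0$. For $r=1$ we have $(\alpha,\beta)=(1/2,h)$, and for $r=\infty$ we have $(\alpha,\beta)=(h,1)$. Hence $\kappa=\infty$ when $r\ne2$. Thus (1.2) fails in $\ell_r^3$ for every $t$ and every constant, even for affine mappings of compact convex sets.

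*Example 2.8* (norms of power type two). Suppose that, for some $c_1,c_2>0$,

$$c_1\|y\|^2\le\|x+y\|^2-\|x\|^2-2j(y)\le c_2\|y\|^2\qquad\forall x,y\in X,\ j\in J(x), \tag{2.15}$$

where $J$ is the normalized duality mapping. This says that $X$ is both $2$-uniformly convex and $2$-uniformly smooth [13]. Applying (2.15) to both sides of the hypothesis of (2.1) gives $K\le\sqrt{c_2/c_1}$, so $\gamma<\infty$.

For $0<\varepsilon\le1$, let $X_\varepsilon$ be $\ell_2$ with the norm $(\|x\|_4^2+\varepsilon^2\|x\|_2^2)^{1/2}$. Since $\ell_4$ satisfies the upper bound in (2.15) with constant $3$ [13], we may take $c_1=\varepsilon^2/2$ and $c_2=3$. Hence $\gamma(X_\varepsilon)\le14/\varepsilon$. On the other hand, averaging over signed sums of $n$ basis vectors gives $n\le d(X_\varepsilon)^2(\sqrt n+\varepsilon^2n)$, so $d(X_\varepsilon)\ge1/\varepsilon$. The linear order in (2.14) is therefore optimal.

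*Example 2.9* (a norm with a flat point). Let $\mathcal H$ be a Hilbert space of dimension at least two, and give $\mathbb R\times\mathcal H$ the unit ball $\{(s,y);\ s^2+|y|^4\le1\}$. The lower bound in (2.15) fails at $(1,0)$. Let $m=(s,y)$ and $z=(\sigma,\zeta)$ satisfy $\|m\pm z\|=1$. Adding and subtracting the two equations gives $|y|^2+|\zeta|^2\le1$ and

$$\begin{aligned}1-s^2-|y|^4&=\sigma^2+2|y|^2|\zeta|^2+|\zeta|^4+4\langle y,\zeta\rangle^2,\\ s\sigma&=-2(|y|^2+|\zeta|^2)\langle y,\zeta\rangle.\end{aligned}$$

It follows that $1-s^2-|y|^4$ is comparable, with absolute constants, to $\|z\|^2(|y|^2+\|z\|^2)$. This is immediate if $|y|\ge1/2$. If $|s|\ge1/2$, it follows from $|\sigma|\le4|y||\zeta|$. In the remaining case both quantities are comparable to $1$.

So $m$ determines $\|z\|$ up to a bounded factor, and $\kappa<\infty$. Thus (1.2) does not imply (2.15), a condition under which the isomorphism with a Hilbert space is a known consequence of Kwapień's theorem [8].

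**2.2. Approximate fixed-point nets.** Conclusion (1.3) requires no uniformity in $P$ and $Q$, so it may hold where (1.2) fails. Say that $X$ has the *net property* if (1.3) holds for every approximating curve of every triple $C,P,Q$ as in the introduction such that

$$\operatorname{Fix}P_t\ \text{ is nonempty and bounded for each }t\in(0,1). \tag{2.16}$$

This is hypothesis (2.2) of [11], read for each $t$ separately. A bound independent of $t$ would make (1.3) trivial in every space.

**Proposition 2.10.** *Every Banach space with the net property is smooth. A finite-dimensional space has the net property if and only if it is smooth.*

*Proof.* Suppose that $X$ is not smooth, and take $u,e,\xi,\eta$ from (1.5). For $k\ge1$ choose $\sigma_k\in(0,1]$ with $\|u+\sigma_ke\|-1\le2^{-k-1}\sigma_k$. Let $\sigma$ be the step function on $[0,\infty)$ taking the values $\sigma_k$ on consecutive intervals of lengths $1/\sigma_k$. Put

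$$V(\rho)=\int_0^\rho\sigma(s)\,ds,\qquad\Lambda(\rho)=\int_0^\rho\bigl(\|u+\sigma(s)e\|-1\bigr)\,ds.$$

Then $V$ increases strictly to $\infty$, while $\Lambda$ is nondecreasing with values in $[0,1/2]$. The curve $\rho\mapsto\rho u+V(\rho)e$ has arc length $\rho+\Lambda(\rho)$. Let $Qy$ be its point at arc length $\eta(y)^+$, and let $Py=\xi(y)u-e$. Both mappings are nonexpansive, $Q0=0$ and $P(-e)=-e$.

If $x=P_tx$ and $Qx=\rho u+V(\rho)e$, applying $\xi$ gives $\xi(x)=\rho$. Hence the fixed points of $P_t$ are exactly the points $x=\rho u+(tV(\rho)-1+t)e$ with $\eta(x)^+=\rho+\Lambda(\rho)$. The last condition is equivalent to

$$\Lambda(\rho)+tV(\rho)=1-t,$$

which has exactly one solution. So (2.16) holds, but $x_t-Px_t=(1-\Lambda(\rho))e$ has norm at least $1/2$ for every $t$.

Now let $X$ be smooth and finite-dimensional, and assume (2.16). It suffices to prove that $x_t$ stays bounded as $t\to0$. Suppose instead that $t_n\to0$ and that $x_n=x_{t_n}$ satisfies $\|x_n\|\to\infty$. Fix $p\in\operatorname{Fix}P$ and $q\in\operatorname{Fix}Q$, and let $f_n$ norm $x_n-p$. Then $f_n(Px_n-x_n)\le0$, hence $f_n(Qx_n-x_n)\ge0$. This and the symmetric argument give

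$$\|Qx_n-p\|\ge\|x_n-p\|,\qquad\|Px_n-q\|\ge\|x_n-q\|. \tag{2.17}$$

Along a subsequence, $x_n/\|x_n\|\to u$, $Qx_n/\|x_n\|\to u'$ and $f_n\to f$, where $\|u'\|\le1=f(u)\le f(u')$. Thus $f$ norms both $u$ and $u'$. Since $t_n\to0$, also $Px_n/\|x_n\|\to u$.

Let $(y_n)$ be any of the sequences $(x_n)$, $(Px_n)$, $(Qx_n)$, and let $y\in X$. By smoothness, the functionals norming $y_n$ and $y_n-y$ both tend to $f$. The subgradient inequalities at these two points then give

$$\|y_n-y\|=\|y_n\|-f(y)+o(1). \tag{2.18}$$

By (2.17) and (2.18), both $\|Px_n\|$ and $\|Qx_n\|$ are at least $\|x_n\|+o(1)$. Inserting (2.18) in $\|Px_n-Py\|\le\|x_n-y\|$, and in the same inequality for $Q$, we obtain

$$f(Py)\ge f(y),\qquad f(Qy)\ge f(y)\qquad\forall y\in C.$$

Take $\bar x\in\operatorname{Fix}P_{1/2}$ and $\rho>0$. The set $\{y\in C;\ \|y-\bar x\|\le\rho\le f(y-\bar x)\}$ is compact, convex and invariant under $P_{1/2}$. It contains $\bar x+\rho u$, the limit of the points $\bar x+\rho(x_n-\bar x)/\|x_n\|$, which lie in $C$ for large $n$. By Brouwer's theorem, $P_{1/2}$ has a fixed point at distance $\rho$ from $\bar x$. Since $\rho$ is arbitrary, this contradicts (2.16). □

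In particular, $\ell_r^n$ has the net property for $1<r<\infty$. To see what happens in $\ell_r$, we turn a thin parallelogram into a curve with one large excursion.

**Lemma 2.11.** *Let $\|m\pm w\|<1=\|m\pm z\|$ in a Banach space. For $|\sigma|\le2$, the mapping*

$$T_\sigma y=\sigma z+(1-\|y-m\|)^+\Bigl(m+\frac\sigma2w\Bigr) \tag{2.19}$$

*is a contraction depending affinely on $\sigma$. Its fixed point $y_\sigma$ equals $\sigma z$ if $|\sigma|\ge1$, and*

$$\|y_\sigma-T_{-2}y_\sigma\|\ge\tfrac14\|w\|-\|z\|\qquad\text{if }|\sigma|\le\tfrac25. \tag{2.20}$$

*Proof.* The Lipschitz constant is at most $\|m+\sigma w/2\|<1$. If $|\sigma|\ge1$, then $\|\sigma z-m\|\ge1$ by convexity, so $\sigma z$ is fixed.

In general $y_\sigma=\sigma z+\lambda(m+\sigma w/2)$, where $\lambda$ is the fixed point of the scalar contraction

$$\chi(\lambda)=\bigl(1-\|\sigma z+\lambda(m+\sigma w/2)-m\|\bigr)^+.$$

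If $|\sigma|\le2/5$, the point $m-2\sigma z-\sigma w/2$ lies in the convex hull of $m\pm z$ and $m\pm w$, so its norm is at most $1$. Thus $\chi(1/2)\ge1/2$, which forces $\lambda\ge1/2$. Now (2.20) follows from $y_\sigma-T_{-2}y_\sigma=(\sigma+2)(z+\lambda w/2)$. □

Our second theorem says that, in an $\ell_r$-sum, either the full estimate holds or no bound on the residual is possible.

**Theorem 2.12.** *Let $X\ne\{0\}$ be a real Banach space, let $1\le r\le\infty$, and let $Z=\ell_r(X)$. If $r=2$ and $X$ satisfies (2.15), then $\gamma(Z)<\infty$, and $Z$ has the net property.*

*In every other case, for each continuous function $\omega:(0,1/2]\to\mathbb R$ there are nonexpansive mappings $P,Q:Z\to Z$ such that every $P_t$, $0\le t\le1$, has exactly one fixed point $x_t$, and*

$$\|x_t-Px_t\|\ge\omega(t)\qquad\forall t\in(0,1/2]. \tag{2.21}$$

*Proof.* Condition (2.15) passes to $\ell_2(X)$ by summation, so the first assertion follows from Example 2.8. We claim that, in every other case, $Z$ contains triples with

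$$\|m\pm w\|<1=\|m\pm z\|,\qquad\|w\|/\|z\|\ \text{ arbitrarily large}. \tag{2.22}$$

If $r\ne2$, then $Z$ contains $\ell_r^3$, and we halve the longer diagonal in Example 2.7. If $r=2$ and $X$ is not strictly convex, choose $m_0,w_0\in X$ with $\|m_0\|=\|m_0\pm w_0\|=1$ and $w_0\ne0$. Then take

$$m=(\lambda m_0,0,\dots),\quad w=(\lambda w_0,0,\dots),\quad z=(0,\sqrt{1-\lambda^2}\,m_0,0,\dots),\qquad\lambda\uparrow1.$$

Finally, let $r=2$ and let $X$, hence $Z$, be strictly convex. Suppose that (2.22) fails. Halving a diagonal shows that $\kappa(Z)<\infty$, so $K=K(Z)$ is finite by Theorem 2.6. Let $f$ norm a unit vector $u\in X$, let $w\in\ker f$, and write $\|u+w\|^2=1+\beta^2$. Apply (2.1) at $(u,0,\dots)$ to the vectors $(w,0,\dots)$ and $(0,\beta u,0,\dots)$, in both orders. By homogeneity we get

$$K^{-2}\|w\|^2\le\|\mu u+w\|^2-\mu^2\le K^2\|w\|^2\qquad\forall\mu\in\mathbb R.$$

For $x=\rho u$, $j=\rho f$ and $y=\lambda u+w$, the middle term of (2.15) equals $\lambda^2+\|(\rho+\lambda)u+w\|^2-(\rho+\lambda)^2$. Since $\frac12\|y\|^2\le\lambda^2+\|w\|^2\le5\|y\|^2$, the space $X$ satisfies (2.15). This proves the claim.

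The compact intervals

$$I_n=\Bigl\{t\in(0,1/2];\ \frac23\le\frac{2^nt}{1-t}\le\frac32\Bigr\},\qquad n\ge0,$$

cover $(0,1/2]$. For each $n$, choose a triple (2.22) whose ratio $M_n=\|w\|/\|z\|$ satisfies $4^{-n}(M_n/4-1)\ge\max_{I_n}\omega$. Rescale the corresponding mappings (2.19) by setting $T^{(n)}_\sigma y=\delta T_\sigma(y/\delta)$, with $\delta=2^{-n}/\|z\|$. For $|\sigma|\ge1$, the fixed point of $T^{(n)}_\sigma$ then has norm at most $2^{1-n}$.

On $\ell_r(Z)$, which is isometric to $Z$, define

$$(Py)_n=(1-2^{-n})y_n+2^{-n}T^{(n)}_{-2}y_n,\qquad(Qy)_n=T^{(n)}_2y_n. \tag{2.23}$$

In each case the coordinate mappings are nonexpansive, and their fixed points form an element of $\ell_r(Z)$. Hence $P$ and $Q$ map $\ell_r(Z)$ into itself and are nonexpansive.

The equation $y=P_ty$ is equivalent to

$$y_n=T^{(n)}_{\sigma_n}y_n\quad\forall n\ge0,\qquad\sigma_n=2\,\frac{t-(1-t)2^{-n}}{t+(1-t)2^{-n}}.$$

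This system has exactly one solution among all sequences. If $t=0$, then $\sigma_n=-2$ for all $n$, and if $t>0$, then $\sigma_n\to2$. In both cases $\|y_n\|\le2^{1-n}$ for all large $n$, so the solution is an element $x_t$ of $\ell_r(Z)$.

If $t\in I_n$, then $|\sigma_n|\le2/5$. Applying (2.20) in the $n$th coordinate gives $\|x_t-Px_t\|\ge4^{-n}(M_n/4-1)\ge\omega(t)$. □

Every infinite-dimensional space $L^r(\mu)$ contains an isometric copy of $\ell_r$, which can serve as $C$. So these spaces have the net property only for $r=2$. In the counterexamples $\operatorname{Fix}P$ is a singleton, and hence the hierarchical problem itself has a unique solution.

**Conclusion.** In dimension at least three, the estimate of Moudafi and Maingé is equivalent to a roundness property of the norm. In infinite dimension, its constant bounds the distance to a Hilbert space. For $1<r<\infty$, $r\ne2$, its consequence (1.3) holds in every $\ell_r^n$ under (2.16), but fails in $\ell_r$. An extension of the hierarchical method to such spaces therefore needs a further hypothesis, for instance a bound on the whole curve. We have not characterized the net property in arbitrary infinite-dimensional spaces, and we do not know whether it alone forces an isomorphism with a Hilbert space.
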